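# How Representative Can Fair Sortition Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random selection of a panel of $k$ out of $n$ individuals in a metric space, where an individual's cost is her distance to the $q$-th closest panelist. For $q>k/2$, Ebadian, Kehne, Micha, Procaccia and Shah proved that perfect fairness is compatible with representation $\frac{k-q+1}{2k}$. We give a perfectly fair polynomial-time algorithm with representation $\frac12-O(k/n)$ for every $k/2<q<k$, provided that $n\ge k^2/(k-q)$. The constant $\frac12$ is optimal. With no assumption on $n$, we show that the optimum is $(1+o(1))\frac{k-q+1}{k+1}$ for $q\ge(2-\sqrt2)(k+1)$, closing a gap of a factor of four. For $q\le k/2$, we determine the entire tradeoff between fairness and representation up to absolute constants, which answers a question of the same authors.

## 1 Introduction

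A citizens' assembly chosen by lot makes two promises: everybody has the same chance to serve, and those who do not serve are represented by those who do. Ebadian et al. [1] proposed a model in which these promises can be weighed against each other. Individuals lie in a metric space, and each pays her distance to the $q$-th closest of the $k$ panelists. A lottery is judged on two counts.

- *Fairness*: the smallest selection probability, divided by the ideal value $k/n$.
- *Representation*: the total cost of the best panel, divided by the expected total cost of the lottery.

Their main theorem states that for $q>k/2$, uniform selection has representation at least $\frac{k-q+1}{2k}$. They also prove that no perfectly fair algorithm can guarantee more than $2\cdot\frac{k-q+1}{k+1}$. Both bounds vanish as $q/k\to1$, which suggests that fairness is expensive for large $q$. However, the impossibility result uses a population of just $k+1$ people. *What does fairness cost when the population is substantially larger than the panel?*

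**Our approach.** Write $s=k\bmod q$. After forming as many blocks of $q$ seats as possible, $s$ seats are left over, and these can go to outlying individuals at little cost to anybody else. We rank individuals by how outlying they are, draw a random cutoff, and reserve the blocks for individuals past the cutoff. A flow argument shows that the remaining freedom suffices to give everyone the required probability. Its cut conditions reduce to $n$ scalar inequalities that do not involve the metric.

**Our results.** For $q>k/2$, let $\theta=\frac{k-q+1}{k+1}$. Theorems 1 and 2 give the following bounds under perfect fairness.

| Setting | Achievable | Upper bound |
|---|---|---|
| Ebadian et al. [1], worst case over $n$ | $\frac{k+1}{2k}\,\theta$ | $2\theta$ |
| Worst case over $n$, $q\ge(2-\sqrt2)(k+1)$ | $\theta$ | $(1+q^{-1/2})\,\theta$ |
| Worst case over $n$, other $q>k/2$ | $\frac67\theta$ | $(1+q^{-1/2})\,\theta$ |
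| $q<k$ and $n\ge k^2/(k-q)$ | $\frac12-\frac{q}{2n}$ | $\frac12+O(k/n)$ |

For example, let $q=0.9k$ with $k$ large. The earlier guarantee is about $0.05$, and we show that the true value for uniform selection is about $0.09$. Our algorithm is equally fair and guarantees more than $0.47$ whenever $n\ge10k$. In the setting of the last row, we also show that the best representation at fairness $f$ is $\frac1{1+f}\pm O(k/n)$.

For $q\le k/2$, Ebadian et al. achieve fairness $q/k$ with representation $1/(q+1)$. They show that fairness above $(q+s)/k$ forces representation zero, and they ask how much fairness is compatible with constant representation. We prove that at fairness $t/k$, for any $0<t\le q+s$, the optimal representation is $\Theta(\min\{1,sk/t^2\})$ if $s\ge1$, and exactly $1/(1+t)$ if $s=0$. If $s\ge1$ and $n$ is large, the extreme fairness level $(q+s)/k$ can be attained with representation $\frac14-o(1)$.

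**Related work.** The $q$-cost is due to Caragiannis et al. [2]. Flanigan et al. [3] study fair selection under demographic quotas. Later work on metric sortition has concentrated on other objectives. Ebadian and Micha [4] and Kellerhals and Peters [5] approximate the core, while Caragiannis et al. [6] and Brustle et al. [7] evaluate the decisions that a panel makes. Jerrett and Anshelevich [8] combine proportionality with the sum of distances to all panelists, and Cembrano and Shahkarami [9] study peer selection from rankings. Høgsgaard et al. [10] interpolate between a given fair lottery and a welfare-maximizing mechanism, with sortition as an application. To our knowledge, the bounds of [1] are the best previously known for the present problem.

Several of our ingredients are borrowed. Decomposing a fractional assignment into a lottery is standard [11] and is used for sortition in [4]. The greedy partition in Section 4 appears in [4, Lemma 1], and that paper also uses star metrics for impossibility results. Our analysis for $q>k/2$ bounds an order statistic of a sample with prescribed marginals, a classical topic [12]. The difficulty here is that the sample must consist of distinct individuals.

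## 2 Preliminaries

The population is $N=[n]$, with distance function $d$, and $1\le q\le k\le n$. A *panel* is a $k$-subset of $N$. For a set $P$ with $|P|\ge q$, let $\mathsf{top}_q(i,P)$ consist of the $q$ members of $P$ closest to $i$, with ties broken in a fixed way. Let $c_q(i,P)$ be the distance from $i$ to the farthest of them. Put $\mathrm{SC}_q(P)=\sum_{i\in N}c_q(i,P)$, and let $P^*$ be a panel of minimum social cost. We write $x_+=\max\{x,0\}$ and
$$s=k\bmod q,\qquad K=q+s.$$
Note that $q\ge s+1$. If $q>k/2$, then $s=k-q$ and $K=k$.

**Fairness:** A selection algorithm maps each instance to a distribution over panels. It has fairness at least $t/k$ if it always selects every individual with probability at least $t/n$. It is *perfectly fair* if this holds for $t=k$, in which case all the probabilities equal $k/n$.

**Representation:** Let $\mathsf{repr}^n_q(\mathcal A)$ be the infimum of $\mathrm{SC}_q(P^*)/\mathbb E[\mathrm{SC}_q(\mathcal A(d))]$ over instances with $n$ individuals, where $0/0=1$. The measure of [1] is $\mathsf{repr}_q(\mathcal A)=\inf_{n\ge k}\mathsf{repr}_q^n(\mathcal A)$. We write $R_n(t)$ and $R(t)$ for the suprema of these two quantities over algorithms with fairness at least $t/k$. An algorithm may depend on $n$, so $R(t)=\inf_nR_n(t)$.

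A *star* consists of co-located *central* individuals and of *leaves*. Each leaf is at distance $1$ from the center and $2$ from the other leaves. As in the examples of [1], co-location is only a convenience. Adding $\varepsilon$ to all distances between distinct individuals and letting $\varepsilon\to0$ gives the same impossibility results for strict metrics.

## 3 Optimal Representation with Perfect Fairness for $q>k/2$

Our main result concerns the algorithm RANDOMCUTOFF, which is given below as Algorithm 1.

**Theorem 1.** *Let $q>k/2$ and $\theta=\frac{k-q+1}{k+1}$. RANDOMCUTOFF is perfectly fair, runs in polynomial time, and has the following guarantees.*

*(a) Its representation is at least $\min\{\theta,\frac{1+\theta}{3+\theta}\}$ for every $n$. This equals $\theta$ when $q\ge(2-\sqrt2)(k+1)$, and it is always at least $\frac67\theta$.*

*(b) If $q<k$, then*
$$\mathsf{repr}^n_q(\mathrm{RANDOMCUTOFF})\ge\left(1+\max\left\{\frac n{n-q+1},\ \frac{k^2}{(k-q)n}\right\}\right)^{-1}.$$
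*In particular, this is at least $\frac12-\frac q{2n}$ when $n\ge k^2/(k-q)$.*

The proof uses three lemmas. The first two hold for every $q\in[k]$ and are used again in Section 4. We start with a condition under which randomly reserved seats are compatible with fairness.

**Lemma 1.** *Let $m\le\lfloor k/q\rfloor$. Let $(W_1,\dots,W_m)$ be a random tuple of disjoint subsets of $N$, each of size at least $q$, and let $Z=|N\setminus\bigcup_hW_h|$. Suppose that*
$$\mathbb E\big[\min\{a,\ K,\ s+(a-Z)_+\}\big]\ge ta/n\qquad\text{for all }a\in[n].\tag{1}$$
*Then a panel $P$ can be drawn jointly with the tuple so that $|P\cap W_h|\ge q$ always holds for all $h$, and $\Pr[i\in P]\ge t/n$ for all $i$. The running time is polynomial in the size of an explicit description of the tuple's distribution.*

*Proof.* Let $\omega$ range over the values of the tuple, with probabilities $p_\omega>0$. Build a network with an arc of capacity $t/n$ from the source to each $i\in N$. For each $\omega$, add the following *$\omega$-arcs*:

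- an arc of capacity $p_\omega$ from each $i$ to a new node $u_{i,\omega}$;
- arcs of unbounded capacity from $u_{i,\omega}$ to a node $v_{0,\omega}$ and, if $i\in W_h$, to a node $v_{h,\omega}$;
- arcs to the sink, of capacity $sp_\omega$ from $v_{0,\omega}$ and of capacity $qp_\omega$ from each $v_{h,\omega}$ with $h\ge1$.

Consider any cut. Let $A\subseteq N$ be the individuals on its source side, and let $a=|A|$. For each $\omega$, at least $(a-Z)_+$ members of $A$ lie in $\bigcup_hW_h$. We can route $p_\omega$ units from each of $\min\{q,(a-Z)_+\}$ such members through their nodes $v_{h,\omega}$, and from up to $s$ further members of $A$ through $v_{0,\omega}$. This flow from $A$ to the sink uses only $\omega$-arcs. Hence the $\omega$-arcs in the cut have total capacity at least $p_\omega\min\{a,K,s+(a-Z)_+\}$.

By (1), the cut has capacity at least $(n-a)t/n+ta/n=t$. A maximum flow therefore saturates every source arc.

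Restrict this flow to the $\omega$-arcs, divide it by $p_\omega$, and merge the nodes of $N$ into one source. The result is a feasible flow in a network with integer capacities. It can thus be written, in polynomial time, as a convex combination of integral flows. Draw $\omega$, draw an integral flow from its combination, and let $S$ be the set of individuals $i$ for which $u_{i,\omega}$ carries flow. Then $\Pr[i\in S]=t/n$.

The integral flow splits $S$ into a set $S_0$ of size at most $s$ and sets $S_h\subseteq W_h$ of size at most $q$. Enlarge each $S_h$ with $h\ge1$ to a $q$-subset of $W_h$. Together with $S_0$, these sets contain at most $mq+s\le k$ individuals. Complete their union to a panel arbitrarily. ∎

For a parameter $\Lambda\ge1$, define the *cutoff* $X$ by
$$U\sim\mathrm{Uniform}[0,n/\Lambda),\qquad X=\min\{\lfloor U\rfloor,\ n-q\}.\tag{2}$$
A smaller $\Lambda$ keeps more outliers out of the reserved seats. The next lemma gives values of $\Lambda$ for which fairness is still possible.

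**Lemma 2.** *Condition (1) holds whenever $Z\le X$, in each of the following cases:*

*(a) $t=K$ and $\Lambda\ge q/(s+1)$;*

*(b) $s\ge1$, $0\le t\le K$, and $\Lambda\ge\max\{\frac n{n-q+1},\frac{t^2}{sn}\}$. In this case $X=\lfloor U\rfloor$.*

*Proof.* By monotonicity we may assume that $Z=X$. For integers $j\ge0$, let $F(j)=\Pr[X<j]$. Then $F(j)=\min\{1,\Lambda j/n\}$ for $j\le n-q$, and $F(j)=1$ otherwise. In case (b) we have $U<n-q+1$, so $X=\lfloor U\rfloor$ and the first formula holds for all $j$.

Let $\varphi(a)$ be the left side of (1). For $0\le a\le s$, we have $\varphi(a)=a\ge ta/n$. For $a>s$, summing tail probabilities gives
$$\varphi(a)=s+\sum_{l=1}^{\min\{a-s,\,q\}}\Pr[a-X\ge l]=s+\sum_{j=\max\{s,\,a-q\}+1}^{a}F(j).$$

*The range $s<a\le K$.* We use induction on $a$. Here $\varphi(a)-\varphi(a-1)=F(a)$, so the step is immediate if $F(a)=1$. Otherwise $a\le n-q$, and $F(j)=\Lambda j/n$ for all $j\le a$. In case (a), every summand is at least $q/n$, so
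$$\varphi(a)\ge s+\frac{(a-s)q}n=\frac{Ka}n+\frac{s(n-q-a)}n\ge\frac{Ka}n.$$
In case (b), put $y=t/n\le1$. Since $\Lambda/n\ge y^2/s$ and $\sum_{j=s+1}^aj\ge(a^2-s^2)/2$,
$$\varphi(a)-ya\ge s+\frac{y^2(a^2-s^2)}{2s}-ya=\frac{(ya-s)^2}{2s}+\frac{s(1-y^2)}2\ge0.$$

*The range $K\le a\le n$.* Here $\varphi(a)=s+\sum_{l=0}^{q-1}F(a-l)$. In case (b), $F$ is concave, so $\varphi$ is concave on this range. The inequality holds at $a=K$ by the previous step, and at $a=n$ because $\varphi(n)=K\ge t$. It therefore holds throughout the range.

In case (a), put $u=n-a$ and consider
$$K-\varphi(a)=\sum_{j=a-q+1}^a(1-F(j)).$$
Only indices $j\le n-q$ contribute, and there are at most $\min\{q,u\}$ of them. Every index satisfies $j\ge a-q+1\ge s+1$, so
$$\Lambda j\ge\Lambda(s+1)+(j-s-1)\ge q+(a-q-s)=a-s.$$
Each summand is thus at most $(u+s)/n$. It follows that
$$K-\varphi(a)\le\frac{\min\{q,u\}(u+s)}n\le\frac{qu+us}n=\frac{Ku}n,$$
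which is equivalent to $\varphi(a)\ge Ka/n$. ∎

To measure how outlying an individual is without computing $P^*$, we use the following linear program:
$$\min_{r\ge0}\sum_ir_i\quad\text{s.t.}\quad r_i+r_j\ge d(i,j)\ \ \forall i,j\in N,\qquad r_j\le2r_i\ \ \forall i\in N,\ j\in\mathsf{top}_q(i,N).\tag{3}$$

**Lemma 3.** *For $q>k/2$, the value of (3) is at most $\mathrm{SC}_q(P^*)$.*

*Proof.* We check that $r_i=c_q(i,P^*)$ is feasible. As observed in [2], the sets $\mathsf{top}_q(i,P^*)$ and $\mathsf{top}_q(j,P^*)$ intersect, so $d(i,j)\le r_i+r_j$. If $j\in\mathsf{top}_q(i,N)$, then $d(i,j)\le r_i$. All of $\mathsf{top}_q(i,P^*)$ is then within distance $2r_i$ of $j$, so $r_j\le2r_i$. ∎

Define
$$\Lambda_1=\max\left\{\frac q{s+1},\frac2{1+\theta}\right\},\qquad\Lambda_2=\max\left\{\frac n{n-q+1},\frac{k^2}{sn}\right\},$$
with $\Lambda_2=\infty$ if $s=0$.

> **ALGORITHM 1:** RANDOMCUTOFF
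>
> 1. Solve (3), and relabel the individuals so that $r_1\ge\dots\ge r_n$.
> 2. Define $X$ by (2) with $\Lambda=\min\{\Lambda_1,\Lambda_2\}$, and let $W_1=\{X+1,\dots,n\}$.
> 3. Return the random panel of Lemma 1, with $m=1$ and $t=k$.

*Proof of Theorem 1.* We have $|W_1|\ge q$ and $Z=X$, and $X$ takes at most $n$ values. Lemmas 1 and 2 give perfect fairness and the running time.

The panel $P$ has at least $q$ members $j\in W_1$, and each satisfies $d(i,j)\le r_i+r_{X+1}$ for all $i$. Hence $\mathrm{SC}_q(P)\le\sum_ir_i+nr_{X+1}$. We claim that
$$n\,\mathbb E[r_{X+1}]\le\Lambda\sum_ir_i.\tag{4}$$
The index $\lfloor U\rfloor+1$ lies in $[n]$ and takes each value with probability at most $\Lambda/n$. If $\Lambda=\Lambda_2$, then $X=\lfloor U\rfloor$ and (4) follows.

Suppose that $\Lambda=\Lambda_1$, and let $b=r_{n-q+1}$. Then $r_{X+1}=b+(r_{\lfloor U\rfloor+1}-b)_+$, so
$$n\,\mathbb E[r_{X+1}]\le nb+\Lambda\sum_i(r_i-b)_+.$$
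The $q$ members $j$ of $\mathsf{top}_q(n,N)$ satisfy $r_j\le2r_n$. Since $b$ is the $q$-th smallest entry of $r$, we get $b\le2r_n$. Thus every $r_i$ is at least $b/2$, and at least $n-q+1\ge\theta n$ of them are at least $b$. Therefore
$$\Lambda\sum_i\min\{r_i,b\}\ge\Lambda\cdot\frac{1+\theta}2\cdot nb\ge nb.$$
Since $r_i=\min\{r_i,b\}+(r_i-b)_+$, this proves (4).

By Lemma 3, the representation is at least $1/(1+\min\{\Lambda_1,\Lambda_2\})$. As $q/(s+1)=(1-\theta)/\theta$, we have $1/(1+\Lambda_1)=\min\{\theta,\frac{1+\theta}{3+\theta}\}$. The ratio $\frac{1+\theta}{\theta(3+\theta)}$ decreases in $\theta$. It equals $1$ at $\theta=\sqrt2-1$, and it equals $6/7$ at the largest possible value $\theta=1/2$. This gives (a).

The bound $1/(1+\Lambda_2)$ gives (b). For $n\ge k^2/s$ it equals $\frac{n-q+1}{2n-q+1}\ge\frac12-\frac q{2n}$. ∎

We now turn to the upper bounds. Part (a) refines the construction of [1, Theorem 2].

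**Theorem 2.** *Let $q>k/2$. Then (a) $R(k)\le(1+q^{-1/2})\,\theta$, and (b) $R_n(t)\le\frac1{1+t/k}+O(k/n)$ for all $0\le t\le k$, with an absolute implied constant.*

*Proof.* (a) The claim is trivial for $q=1$, so let $q\ge2$. For $\delta\in\{1,2\}$, take a star with $q$ central individuals and $s+\delta$ leaves, so that $n=k+\delta$. Each leaf pays at least $1$ for every panel, and the optimal cost is $s+\delta$. Let $Y\le\delta$ be the number of central individuals omitted. Perfect fairness gives $\mathbb E[Y]=q\delta/n$. If $Y\ge1$, every central individual pays $1$.

For $\delta=1$, the expected cost is at least $s+1+q^2/(k+1)\ge q$. Hence
$$R(k)\le\frac{s+1}q=\theta\left(1+\frac{s+1}q\right).$$

For $\delta=2$, the omitted leaf pays $2$ if $Y=1$, and all leaves pay $2$ if $Y=2$. Since $q+1\ge n/2$, the cost is always at least $s+2+nY/2$. Its expectation is at least $k+2$, so
$$R(k)\le\frac{s+2}{k+2}\le\theta\left(1+\frac1{s+1}\right).$$
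Finally, $\min\{\frac{s+1}q,\frac1{s+1}\}\le q^{-1/2}$.

(b) We may assume that $n\ge10k$. For later use, we write the construction for panels of size $K$, which here equals $k$. Take $K$ *hubs*, indexed modulo $K$, and $\nu=n-k$ *ordinary* individuals, divided as evenly as possible into $K$ classes. Members of class $g$ are at distance $1$ from hubs $g,\dots,g+q-1$. All other distances between distinct individuals are $2$. This is a metric, and the panel of hubs costs at most $\nu+2K$.

A panel with $Y$ ordinary members omits $Y$ hubs. An ordinary nonmember in class $g$ pays at least $1$, and pays $2$ if hub $g$ is omitted. The cost is therefore at least
$$\nu+Y(\nu/K-1)-2Y\ge\nu(1+Y/K)-3K.$$
If all selection probabilities are at least $t/n$, then $\mathbb E[Y]\ge\nu t/n$. The representation is then at most
$$\frac{\nu+2K}{\nu\left(1+\frac{\nu t}{nK}\right)-3K}=\frac1{1+t/K}+O(k/n).\tag{5}$$
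∎

These bounds determine the whole tradeoff for large populations.

**Corollary 1.** *For $k/2<q<k$, $n\ge k^2/(k-q)$ and $f\in[0,1]$, we have $R_n(fk)=\frac1{1+f}\pm O(k/n)$.*

*Proof.* Run RANDOMCUTOFF with probability $f$, and return $P^*$ otherwise. The fairness is at least $f$, and the expected cost is at most $(1+f\frac n{n-q+1})\,\mathrm{SC}_q(P^*)$. Theorem 2(b) gives the upper bound. ∎

Lemma 3 also sharpens the analysis of uniform selection $\mathcal U_k$. The resulting bound is asymptotically exact, which shows that Theorem 1 requires a different algorithm.

**Proposition 1.** *For $q>k/2$, every perfectly fair algorithm has representation at least $\frac{k-q+1}{2k-q+1}$. Moreover, as $k-q\to\infty$,*
$$\limsup_{n\to\infty}\mathsf{repr}^n_q(\mathcal U_k)\le(1+o(1))\,\frac{k-q+1}{2k-q+1}.$$

*Proof.* Let $r$ solve (3). We apply the averaging step of [1] to $r$. The $q$-th smallest value of $r$ on a panel $P$ is at most $\frac1{s+1}\sum_{j\in P}r_j$. Thus $\mathrm{SC}_q(P)\le\sum_ir_i+\frac n{s+1}\sum_{j\in P}r_j$. Under perfect fairness the right side has expectation $(1+\frac k{s+1})\sum_ir_i$, and Lemma 3 gives the first claim.

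For the second, put $\varepsilon=(s+1)^{-1/3}$ and $p=(1+\varepsilon)(s+1)/k$, which is below $1$ for large $s$. Take a star with $L=\lfloor pn\rfloor$ leaves. For large $n$ its optimal cost is $L$, and every panel costs at least $L$. A panel with more than $s$ leaves costs at least $L+n-k$, because each nonmember pays an extra unit.

As $n\to\infty$, the probability of such a panel tends to $\Pr[\mathrm{Bin}(k,p)>s]$, which is at least $1-2\varepsilon$ by Chebyshev's inequality. The limiting representation is therefore at most $p/(p+1-2\varepsilon)=(1+o(1))\frac{s+1}{k+s+1}$. ∎

## 4 The Tradeoff with Relaxed Fairness for $q\le k/2$

For $q\le k/2$, Ebadian et al. prove that $R(t)=0$ when $t>K$ [1, Theorem 3]. For every $q$, their algorithm RANDOMREPLACE, started from $P^*$, has fairness at least $q/k$ and representation at least $1/(q+1)$ [1, Theorem 4]. We show that in a large population, a single leftover seat removes the dependence on $q$. Like RANDOMREPLACE, our algorithm starts from a given panel. The statements of this section also hold for $q>k/2$ unless they say otherwise.

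> **ALGORITHM 2:** CLUSTERCUTOFF$_t(P_0)$, for $s\ge1$
>
> 1. Set $r_i=c_q(i,P_0)$ and $T_i=\mathsf{top}_q(i,P_0)$ for all $i$.
> 2. For $h=1,2,\dots$, while unassigned individuals remain, let $o_h$ be one with the smallest $r$-value. Set $B_h=T_{o_h}$, and assign to $C_h$ every unassigned $i$ with $T_i\cap B_h\ne\emptyset$. Let $B=\bigcup_hB_h$.
> 3. Define $U$ by (2) with $\Lambda=\max\{\frac n{n-q+1},\frac{t^2}{sn}\}$. Let $D_h$ consist of the first $\lfloor U|C_h|/n\rfloor$ members of $C_h$ in a fixed nonincreasing order of $r$.
> 4. Set $W_h=B_h\cup\big(C_h\setminus(D_h\cup B)\big)$, and return the random panel of Lemma 1.

**Theorem 3.** *Let $s\ge1$ and $0\le t\le K$. CLUSTERCUTOFF$_t(P_0)$ runs in polynomial time, has fairness at least $t/k$, and returns a panel $P$ with*
$$\mathbb E[\mathrm{SC}_q(P)]\le\left(3+\max\left\{\frac n{n-q+1},\frac{t^2}{sn}\right\}\right)\mathrm{SC}_q(P_0).$$

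*Proof.* The sets $B_h$ are disjoint $q$-subsets of $P_0$, so there are at most $\lfloor k/q\rfloor$ of them. The sets $C_h$ partition $N$. Hence the sets $W_h$ are disjoint and have size at least $q$. Everyone outside their union belongs to some $D_h$, so
$$Z\le\sum_h\lfloor U|C_h|/n\rfloor\le\lfloor U\rfloor=X.$$
The sets $D_h$ only grow with $U$, so the tuple takes at most $n+1$ values. Lemmas 1 and 2(b) now give the fairness and the running time.

Since $U<n$, the set $C_h\setminus D_h$ is nonempty. Let $\rho_h$ be its largest $r$-value. Each $i\in C_h$ satisfies $r_{o_h}\le r_i$. It also satisfies $d(i,o_h)\le r_i+r_{o_h}$, because $T_i$ meets $B_h$. Consequently every $j\in W_h$, whether or not it lies in $B_h$, satisfies $d(o_h,j)\le r_{o_h}+\rho_h$. As $|P\cap W_h|\ge q$,
$$c_q(i,P)\le r_i+2r_{o_h}+\rho_h\le3r_i+\rho_h\qquad\text{for all }i\in C_h.$$

The variable $U|C_h|/n$ is uniform on $[0,|C_h|/\Lambda)$. Each member of $C_h$ is therefore the first one outside $D_h$ with probability at most $\Lambda/|C_h|$. This gives $|C_h|\,\mathbb E[\rho_h]\le\Lambda\sum_{i\in C_h}r_i$. Summing over $h$ completes the proof. ∎

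The next theorem shows that the dependence on $t$, $s$ and $n$ is optimal.

**Theorem 4.** *Let $0<t\le K$ and $n\ge2k$.*

*(a) If $s\ge1$, then $\frac15\min\{1,\frac{sn}{t^2}\}\le R_n(t)\le12\min\{1,\frac{sn}{t^2}\}$. If also $q\le k/2$, then $R(t)=\Theta(\min\{1,sk/t^2\})$.*

*(b) If $s=0$, then $\frac1{1+t}\le R_n(t)\le\frac2t$, and $R(t)=\frac1{1+t}$.*

*(c) If $s\ge1$ and $n\ge K^2/s$, then $\frac1{1+3t/K}-O(k/n)\le R_n(t)\le\frac1{1+t/K}+O(k/n)$.*

For the upper bounds, we tie up all but $K$ seats with distant groups.

**Lemma 4.** *Let $d'$ be an instance with $n'=n-k+K$ individuals in which some $K$-subset has $q$-social cost at most $V$. Suppose that every random $K$-subset with all inclusion probabilities at least $t/n$ has expected cost at least $V'>0$. Then $R_n(t)\le V/V'$.*

*Proof.* Add $(k-K)/q$ groups of $q$ co-located individuals. Place each group at distance $M$ from everyone outside it, where $M$ exceeds the diameter of $d'$. A panel containing all added individuals has the same cost as its remaining $K$-subset has in $d'$. Every other panel costs at least $M$.

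Suppose that an algorithm has fairness at least $t/k$ and representation $\gamma>0$ on $n$ individuals. Its expected cost on these instances is at most $V/\gamma$, so it omits an added individual with probability at most $V/(\gamma M)$. Let $M\to\infty$ along a sequence on which its output distributions converge. The limit induces a random $K$-subset of $d'$ with inclusion probabilities at least $t/n$ and expected cost at most $V/\gamma$. Hence $\gamma\le V/V'$. ∎

*Proof of Theorem 4.* (a) The lower bound follows from Theorem 3 with $P_0=P^*$. It holds whenever $n\ge2q$, since then $n/(n-q+1)\le2$.

For the upper bound, we may assume that $t^2>12sn$. Let $d'$ be a star with
$$L=\lceil2sn/t\rceil\le3sn/t<K$$
leaves. Its center contains at least $n-k\ge n/2\ge K$ individuals, so we can take $V=L$. Let $Y$ be the number of selected leaves. Then
$$Lt/n\le\mathbb E[Y]\le s+L\Pr[Y>s].$$
Since $s\le Lt/(2n)$, we get $\Pr[Y>s]\ge t/(2n)$. When $Y>s$, fewer than $q$ central individuals are selected, and everyone at the center pays $1$. We can thus take $V'=t/4$, and Lemma 4 gives $R_n(t)\le12sn/t^2$.

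If $q\le k/2$, the lower bound holds for all $n\ge k$. Together with the upper bound at $n=2k$, this gives the claim about $R(t)$.

(b) Run RANDOMREPLACE on $P^*$ with probability $t/q$, and return $P^*$ otherwise. For every $n\ge k$, this has fairness at least $t/k$ and expected cost at most $(1+t)\,\mathrm{SC}_q(P^*)$.

Conversely, let $d'$ be a star with one leaf. Since $K=q$, a $K$-subset costs $1$ if it omits the leaf and at least $n'-1$ otherwise. Lemma 4 applies with $V=1$ and $V'=1+(n'-2)t/n$. We have $V'\ge(n'-1)t/n\ge t/2$, and $V'\to1+t$ as $n\to\infty$.

(c) Run CLUSTERCUTOFF$_K(P^*)$ with probability $t/K$, and return $P^*$ otherwise. The fairness is at least $t/k$. By Theorem 3, the expected cost is at most $\big(1+\frac tK(2+\frac n{n-q+1})\big)\mathrm{SC}_q(P^*)$. For the upper bound, apply Lemma 4 to the instance from Theorem 2(b), which has $K+\nu=n'$ individuals, and use (5). ∎

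Theorem 4 answers the question in Section 6 of [1]. For $q\le k/2$, in the worst case over $n$, the fairness compatible with constant representation is
$$\Theta\big(\min\{q/k,\sqrt{s/k}\}\big)\ \text{ if }s\ge1,\qquad\text{and}\qquad\Theta(1/k)\ \text{ if }s=0.$$

## 5 Discussion

For $k/2<q<k$ and a large population, perfect fairness costs a factor of two, however close $q$ is to $k$. Our algorithm needs to know the metric, whereas uniform selection does not. It also targets expected social cost alone, and we make no claim that its panels are proportional in the sense of [4]. It would be interesting to know how much of the gain survives such a requirement.

Two constant-factor gaps remain. For $k/2<q<(2-\sqrt2)(k+1)$, our bounds in the worst case over $n$ differ by a factor of up to $7/6+o(1)$. For $q\le k/2$ not dividing $k$, we have not determined the leading constants. In particular, the optimal large-population representation at fairness $K/k$ is only known to lie between $1/4$ and $1/2$.

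## References

[1] S. Ebadian, G. Kehne, E. Micha, A. D. Procaccia, and N. Shah. Is sortition both representative and fair? In *NeurIPS*, 2022.

[2] I. Caragiannis, N. Shah, and A. A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 313:103802, 2022.

[3] B. Flanigan, P. Gölz, A. Gupta, B. Hennig, and A. D. Procaccia. Fair algorithms for selecting citizens' assemblies. *Nature*, 596:548–552, 2021.

[4] S. Ebadian and E. Micha. Boosting sortition via proportional representation. arXiv:2406.00913.

[5] L. Kellerhals and J. Peters. Proportional fairness in clustering: A social choice perspective. arXiv:2310.18162.

[6] I. Caragiannis, E. Micha, and J. Peters. Can a few decide for many? The metric distortion of sortition. arXiv:2406.02400.

[7] J. Brustle, S. Fioravanti, T. Ponitka, and J. Vollen. The panel complexity of sortition: Is 12 angry men enough? arXiv:2504.20508.

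[8] C. Jerrett and E. Anshelevich. Low cost, fair, and representative committees in a metric space. arXiv:2510.21039.

[9] J. Cembrano and G. Shahkarami. Metric distortion in peer selection. arXiv:2502.21084.

[10] M. M. Høgsgaard, P. Karras, W. Ma, N. Rathi, and C. Schwiegelshohn. Optimally interpolating between ex-ante fairness and welfare. arXiv:2302.03071.

[11] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 103(2):585–623, 2013.

[12] T. Rychlik. *Projecting Statistical Functionals*. Springer, 2001.
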